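\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{url}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sp}{\mathcal{S}^2}
\newcommand{\SO}{\mathcal{SO}(3)}
\newcommand{\ee}{\mathrm{e}}

\begin{document}
\title{\Large With a Linear Position Loop, Quadrotor Tracking Is Almost Global on $\Sp$\\ but Not Under Semialgebraic Heading Rules on $\SO$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cascaded quadrotor controllers are undefined where the commanded force vanishes. Those that compute a full attitude command are also undefined at certain directions of this force. Stability proofs for unsaturated designs assume that such states are never reached. We determine whether this holds for almost every initial condition, for the standard model with unconstrained inputs. It does for the thrust direction controllers on $\Sp$ of Leomanni et al.\ and Kooijman et al., with any stabilizing linear position gain and any smooth reference of bounded acceleration. It does not on $\SO$. For every semialgebraic rule computing the heading from the thrust direction, every stabilizing linear position gain with positive damping, and every memoryless attitude loop that keeps small errors uniformly bounded, an open set of initial conditions is driven into a singularity in finite time. In particular, the geometric controller of Lee, Leok and McClamroch, with projected heading and exact feedforward, has finite escape time on an open set for all positive gains. The vehicle makes infinitely many turns in finite time, and it can do so starting from rest. Giving the heading command one state of memory restores almost global tracking of position and heading, for references that stay away from free fall.
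\end{abstract}

\section{Introduction}
Most quadrotor controllers are organized as a cascade. A position loop, usually a linear one, commands a force, and an attitude loop turns the thrust axis towards it. In the geometric controller of Lee, Leok and McClamroch \cite{lee}, and in many later designs such as \cite{mellinger,lopez}, the force direction is first completed to an attitude command in $\SO$ by attaching a heading to it. This controller is routinely described as almost globally stable. Its analysis, however, is conditional. It assumes that, along the closed-loop trajectory, the force is never zero and never parallel to the desired heading \cite[eq.~(24) and Prop.~5]{lee}. By the hairy ball theorem, any other way of attaching a heading has a singular direction too \cite{watterson}.

One line of work changes the controller so as to avoid these states. Bounded position laws keep the force away from zero for suitable references \cite{roza,naldi,martins}, chart switching avoids the singular direction \cite{watterson}, and practical tracking through free fall is obtained in \cite{woolsey}. These results do not say whether the unmodified cascades work. Their singular sets have codimension two or three, so it is natural to expect that almost every trajectory misses them.

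A second line of work controls only the thrust direction, on the sphere $\Sp$, and is motivated by better position tracking \cite{kooijman,spitzer}. Leomanni et al.\ \cite{source} construct a composite Lyapunov function for such a cascade, assuming that the commanded force is bounded away from zero. The linear position loop used in their experiments violates this assumption. In a footnote, they express the expectation that the initial conditions leading to zero force have very small measure. The same gap appears in the recent work \cite{mirtaba}, which proves exponential decay for as long as solutions exist and leaves their completeness open.

In this paper, we show that the expectation is right on $\Sp$ and wrong on $\SO$. For the controllers of \cite{source,kooijman} with a linear position loop, the exceptional set has measure zero (Theorem~\ref{th1}). In contrast, every semialgebraic heading rule has a singular direction that \emph{attracts} an open set of trajectories in finite time, provided that the position loop has positive damping and the attitude loop follows its command (Theorem~\ref{th2}). For the controller of \cite{lee}, the angular velocity blows up (Theorem~\ref{th3}). No choice of gains removes the failure, but a heading command with memory does (Theorem~\ref{th4}).

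The mechanism is as follows. The attitude loop ties the vehicle to the commanded frame, and this frame winds around the singular direction. A slowly varying attitude error can thus push the force command towards the singularity from a whole range of sides. The existence of the singularity is well known; to our knowledge, its attractivity is new. Our positive results use a volume argument of the kind developed by Saari \cite{saari} and Aizenman \cite{aizenman} to show that flows avoid collisions and other thin sets. It applies because the unbounded terms of the closed loop turn out to be divergence free.

Section~\ref{sec:2} introduces the model and the problem. The four theorems are proved in Section~\ref{sec:3}. Section~\ref{sec:4} works out an example with the gains of \cite{lee}, and Section~\ref{sec:5} closes the paper.

\emph{Notation}: We write $\zeta=[0\;0\;1]^T$, $[a]_\times y=a\times y$, and $\Pi_a=I-aa^T$ for $a\in\Sp$. Norms are Euclidean or induced. The measure $\mu$ is the product of Lebesgue measure and Haar measure on $\SO$. The letter $C$ denotes a positive constant that may change from line to line.

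\section{Problem Formulation}\label{sec:2}
The vehicle is described by
\begin{gather}
\ddot p=fR\zeta-g\zeta,\qquad \dot R=R[\omega]_\times,\label{model1}\\
J\dot\omega=\tau-\omega\times J\omega.\label{model2}
\end{gather}
Here $p$ is the position, $R\in\SO$ maps body to inertial coordinates (it is the transpose of the matrix in \cite{source}), $\omega$ is the body angular velocity, $f$ is the thrust acceleration, and $J=J^T>0$. In the \emph{rate model} \eqref{model1} the inputs are $(f,\omega)$. In the \emph{torque model} \eqref{model1}-\eqref{model2} they are $(f,\tau)$. The inputs are unconstrained.

A \emph{reference} is a smooth curve $p_r$ such that $d=\ddot p_r+g\zeta$ is bounded. With $x=(x_1,x_2)=(p-p_r,\dot p-\dot p_r)$ and $b=R\zeta$,
\begin{equation}\label{err}
\dot x_1=x_2,\qquad \dot x_2=fb-d.
\end{equation}
The position loop commands $v=u(x,d)$. For $v\neq0$, set
\begin{equation}
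r=\|v\|,\qquad n=v/r,\qquad \omega_v=n\times\dot v/r,
\end{equation}
so that $\dot n=\omega_v\times n$. By a \emph{linear position loop} we mean
\begin{equation}\label{lin}
v=d-Kx=d-K_1x_1-K_2x_2,
\end{equation}
with $A_K=\begin{bsmallmatrix}0&I\\-K_1&-K_2\end{bsmallmatrix}$ Hurwitz. Then $K_1$ is invertible, and
\begin{equation}\label{vdot}
\dot v=w-fK_2b,\qquad w=\dot d+K_2d-K_1x_2.
\end{equation}

Solutions start at $t=0$ and evolve in the open set where the control law is defined. Their maximal interval of existence is $[0,T_*)$.
\begin{problem}\label{pb1}
For a given cascade, decide whether $T_*=\infty$ and $x(t)\to0$ for almost every initial condition.
\end{problem}

The cascades on $\SO$ are specified as follows.
\begin{definition}\label{def1}
A \emph{heading rule} is a smooth semialgebraic map $h:\Sp\setminus Z\to\Sp$ with $n^Th(n)=0$, where the set $Z$ of \emph{singular directions} is finite and $\zeta\notin Z$.
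\end{definition}

Every formula built from arithmetic operations and square roots is semialgebraic. The rule in \cite{lee,mellinger}, for a constant desired heading $h_0\in\Sp\setminus\{\pm\zeta\}$, is
\begin{equation}\label{proj}
h(n)=\Pi_nh_0/\|\Pi_nh_0\|,\qquad Z=\{\pm h_0\}.
\end{equation}
The shortest rotation from $\zeta$ to $n$, used in \cite{lopez}, gives a rule with $Z=\{-\zeta\}$. A heading rule defines the attitude command and the attitude errors
\begin{equation}\label{Rd}
\begin{gathered}
R_d=[\,h\;\; n\times h\;\; n\,],\qquad \dot R_d=R_d[\omega_d]_\times,\\
E=R_d^TR,\qquad e=\omega-E^T\omega_d.
\end{gathered}
\end{equation}
One has $\dot E=E[e]_\times$. Where $v\ne0$ and $n\notin Z$, the map $(x,R,\omega)\mapsto(x,E,e)$ is a diffeomorphism preserving $\mu$.

\begin{assumption}\label{A1}
The thrust is $f=rF(n^Tb)$, with $F$ smooth and $F(1)=1$. The torque is a memoryless feedback, locally Lipschitz where $v\neq0$ and $n\notin Z$. There are $\epsilon_0,\bar e>0$, independent of $x(0)$ and of the reference, such that $\|E(0)-I\|+\|e(0)\|<\epsilon_0$ implies $\|e(t)\|\le\bar e$ for $t<\min\{1,T_*\}$.
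\end{assumption}

\begin{remark}
The last condition is weaker than stability of the attitude error, uniformly in the command. The law of \cite{lee} is
\begin{equation}\label{leelaw}
\begin{aligned}
f&=v^Tb,\qquad [e_R]_\times=\tfrac12(E-E^T),\\
\tau&=-k_Re_R-k_\omega e+\omega\times J\omega\\
&\quad-J\big([\omega]_\times E^T\omega_d-E^T\dot\omega_d\big),
\end{aligned}
\end{equation}
with $k_R,k_\omega>0$. It yields the autonomous system
\begin{equation}\label{leeerr}
\dot E=E[e]_\times,\qquad J\dot e=-k_Re_R-k_\omega e.
\end{equation}
The energy $\frac12e^TJe+\frac{k_R}{2}\operatorname{tr}(I-E)$ has derivative $-k_\omega\|e\|^2$, so Assumption~\ref{A1} holds.
\end{remark}

\section{Main Results}\label{sec:3}
We answer Problem~\ref{pb1} first on $\Sp$ and then on $\SO$. We then describe the failure of \eqref{leelaw} in detail, and repair it.

\subsection{Thrust Direction Control on $\Sp$}
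Let $x_3=R^Tn$, $s=\zeta^Tx_3=n^Tb$ and $V_a=x^TPx$, where $A_K^TP+PA_K=-I$. The law of \cite{source}, with zero yaw rate, is $f=r$ and $\omega=\omega_c$, where
\begin{equation}\label{s2law}
\begin{aligned}
\omega_c&=\Pi_\zeta R^T\omega_v+\zeta\times(\kappa_1x_3+\beta),\\
\frac{\beta}{k_2(1+s)}&=(\zeta^T\lambda)x_3-\frac{c(1+s)\lambda+(x_3^T\Pi_\zeta\lambda)x_3}{1-s+c},
\end{aligned}
\end{equation}
and $\lambda=rR^T(\partial V_a/\partial x_2)^T$. Here $k_1,k_2,c>0$, and $\kappa_1\ge k_1$ is a $C^1$ function of $s\in(-1,1]$, as in the experiments of \cite{source}. Taking $\beta=0$ instead gives the thrust direction law of \cite{kooijman}. For the torque model we add one backstepping step, choosing $\tau$ so that $\tilde\omega=\omega-\omega_c$ obeys
\begin{equation}\label{bs}
\dot{\tilde\omega}=-k_3\tilde\omega+\frac{\zeta\times x_3}{k_2(1+s)^2},\qquad k_3>0.
\end{equation}
In the rate model we put $\tilde\omega=0$. The sets of initial conditions
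\[
\mathcal B_N=\{v\neq0,\;\|x\|+\|\tilde\omega\|\le N,\;s\ge-1+1/N\}
\]
exhaust the state space up to a null set.

\begin{theorem}\label{th1}
Consider any linear position loop, any reference and either model, with $\beta$ as in \eqref{s2law} or $\beta=0$.

(i) For almost every initial condition, $T_*=\infty$ and $x$, $b-n$, $\tilde\omega$ tend to zero exponentially.

(ii) If $\liminf_{t\to\infty}\|d\|>0$, then for each large $N$ there is $C$ such that, for all small $\epsilon>0$,
\begin{equation}\label{sharp}
\epsilon^2/C\le\mu\Big(\mathcal B_N\cap\Big\{\inf_{t<T_*}r(t)<\epsilon\Big\}\Big)\le C\epsilon^2 .
\end{equation}
\end{theorem}

The proof uses the following version of the volume argument in \cite{saari,aizenman}.

\begin{lemma}\label{lem1}
Consider a $C^1$ time-varying vector field and a $C^1$ function $r>0$, defined on an open set of pairs $(t,y)$. Let the state $y$ range over a manifold with a smooth measure $\mu$. Suppose that, for $t<\min\{T,T_*\}$, the solutions from a measurable set $\mathcal B$ stay in a region where the divergence and $\dot r$ are bounded in modulus by $M$. Suppose also that, at each time, the part of this region where $r\le\epsilon$ has measure at most $M\epsilon^3$. Then, for $\epsilon\le1$, the points of $\mathcal B$ whose solutions enter $\{r<\epsilon\}$ before time $T$ have measure at most $C\epsilon^2$.
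\end{lemma}
\begin{proof}
The points with $r(0)\le2\epsilon$ have measure at most $8M\epsilon^3$. Every other solution that enters $\{r<\epsilon\}$ first spends a time at least $\epsilon/M$ in $\{r\le2\epsilon\}$. By Liouville's formula, the points whose solutions lie in $\{r\le2\epsilon\}$ at a given time $t<T$ have measure at most $8M\ee^{MT}\epsilon^3$. Integrating over $t$ and using Tonelli's theorem bounds the measure of these other points by $8M^2T\ee^{MT}\epsilon^2$.
\end{proof}

\emph{Proof of Theorem~\ref{th1}:}
From $\dot x_3=x_3\times(\omega-R^T\omega_v)$ we get
\begin{equation}\label{sdot}
\dot s=\kappa_1(1-s^2)+x_3^T\Pi_\zeta\beta+\tilde\omega^T(\zeta\times x_3).
\end{equation}
Following \cite{source}, let $V_b=\frac{1-s}{2k_2(1+s)}+\frac12\|\tilde\omega\|^2$. One has $\dot V_a=-\|x\|^2+\lambda^T(\zeta-x_3)$, and $\beta$ in \eqref{s2law} satisfies $x_3^T\Pi_\zeta\beta=k_2(1+s)^2\lambda^T(\zeta-x_3)$. Hence
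\[
\dot V_a+\dot V_b\le-\|x\|^2-2\min\{k_1,k_3\}V_b .
\]
If $\beta=0$, then $\dot V_b\le-2\min\{k_1,k_3\}V_b$. Moreover $\|b-n\|^2\le8k_2V_b$ and
\begin{equation}\label{gron}
\|\dot x-A_Kx\|=\|fb-v\|\le(\|K\|\|x\|+\|d\|)\|b-n\|.
\end{equation}
Gronwall's inequality shows that $x$ is bounded, so the right-hand side of \eqref{gron} decays exponentially, and so does $x$. In both cases, $\|x\|$ and $V_b$ obey an exponentially decaying bound on $[0,T_*)$, uniformly over $\mathcal B_N$. In particular, solutions from $\mathcal B_N$ stay in a region
\begin{equation}\label{region}
\|x\|+\|\tilde\omega\|\le C,\qquad s\ge-1+1/C,
\end{equation}
and $T_*<\infty$ is possible only if $\inf_{t<T_*}r=0$.

We now compute the divergence in the coordinates $(x,R,\tilde\omega)$, which preserve $\mu$. Equations \eqref{err} contribute $-n^TK_2b$, and \eqref{bs}, if present, contributes $-3k_3$. By \eqref{vdot}, the inertial angular velocity is
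\[
R\omega=\Pi_b\frac{n\times w}{r}-\Pi_b(n\times K_2b)+R\big(\zeta\times(\kappa_1x_3+\beta)+\tilde\omega\big).
\]
The last two terms have bounded derivatives with respect to $R$ on \eqref{region}. The first is unbounded, but it has the form $\Pi_bq$ with $q$ independent of $R$. Such a field is divergence free (Appendix~\ref{appA}). Thus the divergence is bounded on \eqref{region}.

On bounded time intervals, $\dot r$ is bounded on \eqref{region} by \eqref{vdot}. Since $K_1$ is invertible, the part of \eqref{region} with $r\le\epsilon$ has measure at most $C\epsilon^3$. Lemma~\ref{lem1} therefore applies for every $N$ and $T$, and letting $\epsilon\to0$ proves (i). Under the hypothesis of (ii), the uniform decay of $x$ keeps $r$ bounded away from zero after a time $T$ that is uniform over $\mathcal B_N$. This gives the upper bound in \eqref{sharp}. The lower bound is proved in Appendix~\ref{appB}. \hfill$\blacksquare$

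\begin{remark}
Theorem~\ref{th1} settles the question in the footnote of \cite{source}. Part (i) even allows $d$ to vanish, but it asserts no uniform bound on the angular velocity.
\end{remark}

\subsection{An Obstruction on $\SO$}
\begin{theorem}\label{th2}
Let $h$ be any heading rule and let Assumption~\ref{A1} hold. There is $n_*\in Z$ with the following property. For every $\epsilon>0$, in each of the two cases below, there are nonempty open sets $\mathcal X\subset\RR^6$ and $\mathcal E\subset\{\|E-I\|+\|e\|<\epsilon\}$ such that all solutions from $\mathcal X\times\mathcal E$ satisfy
\begin{equation}\label{hit}
T_*<\epsilon,\qquad n(t)\to n_*\ \text{ as }\ t\to T_*.
\end{equation}

(i) The position loop is linear with $K_2+K_2^T>0$, and the reference is arbitrary. In this case $\mathcal X$ contains all sufficiently large points of an open cone.

(ii) The position loop is any smooth map on $\RR^6\times(\RR^3\setminus\{0\})$ such that $u(0,d)=d$ and $-\frac{\partial u}{\partial x_2}(0,d)$ has positive definite symmetric part for all $d\neq0$, and the reference is suitably chosen. This reference is eventually constant, has $d\neq0$ and $d/\|d\|\notin Z$ at all times, and $\mathcal X$ is a neighborhood of the origin.
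\end{theorem}

Case (ii) shows that a fixed smooth saturation does not remove the obstruction, unless the references are further restricted. The key step is to find an attitude error that robustly pushes $n$ into $Z$.

\begin{lemma}\label{lem2}
Every heading rule has a singular direction $n_*$ with the following property. Let $K_*+K_*^T>0$. There are a unit vector $\alpha\in\RR^2$, a number $\delta>0$, and an open subset $W$ of $\{n^Tn_*>0\}\setminus Z$ with $\overline W\cap Z=\{n_*\}$, such that every $C^1$ curve in $\Sp\setminus Z$ that starts in $W$ and satisfies
\begin{equation}\label{incl}
\|n'+\Pi_nK_*(\alpha_1h+\alpha_2\,n\times h)\|\le\delta
\end{equation}
stays in $W$ and obeys $\|\Pi_{n_*}n\|'\le-\delta$.
\end{lemma}
\begin{proof}
\emph{Step 1: reduction to the plane.} By the Poincar\'e--Hopf theorem, the indices of $h$ at the points of $Z$ add up to two. Choose $n_*$ with index $m\ge1$. Identify the plane orthogonal to $n_*$ with $\mathbb C$, so that $n_*\times$ is multiplication by $i$, and use the coordinate $z=\Pi_{n_*}n=\rho\,\ee^{i\theta}$ near $n_*$. The normalized projection $Y(z)$ of $h$ on this plane is continuous and semialgebraic on a punctured disc, and it has winding number $m$.

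Let $L$ be the restriction of $\Pi_{n_*}K_*$ to the plane. It is a real linear map with positive definite symmetric part, so $\det L>0$. Let $\ell$ be its smallest singular value. Fix an integer $N\ge5$, and then $\delta$, such that
\[
\ell\cos\tfrac{2\pi}N-\|L\|\sin\tfrac{2\pi}N\ge\tfrac\ell2,\qquad \delta=\tfrac\ell8\sin\tfrac\pi N .
\]
As $z\to0$, the projections of $h$ and $n\times h$ differ from $Y$ and $iY$ by terms tending to zero. Write $\alpha=\alpha_1+i\alpha_2$. On a small disc, \eqref{incl} then implies $|z'+L(\alpha Y)|\le2\delta$.

Put $\nu=L^{-1}z/|L^{-1}z|$ and $q=Y/\nu$. The map $q$ takes values in the unit circle and has winding number $m-1\ge0$. Write $\alpha q=\ee^{i\phi}$, so that $\alpha Y=\nu\cos\phi+i\nu\sin\phi$. The vector $L\nu$ points radially outward and has length $l\in[\ell,\|L\|]$. The angular component of $L(i\nu)$ is therefore $\det L/l\ge\ell$. Consequently, wherever $|\phi|\le2\pi/N$,
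\begin{equation}\label{polar}
\rho'\le-\frac\ell2+2\delta\le-\delta,\qquad
\Big|\rho\theta'+\frac{\det L}{l}\sin\phi\Big|\le2\delta .
\end{equation}

\emph{Step 2: cutting the disc into sectors.} At most countably many level sets of $q$ have interior points. We can thus mark $N$ equally spaced points on the unit circle whose joint preimage has empty interior. This preimage is a semialgebraic set of dimension at most one. In a small punctured disc, such a set is a finite, possibly empty, union of disjoint curves $\theta=\theta_j(\rho)$, with each $\ee^{i\theta_j(\rho)}$ a smooth semialgebraic function of $\rho$ \cite[Chs.~2 and 9]{bcr}. A bounded semialgebraic function has a convergent Puiseux expansion with nonnegative exponents at $\rho=0$. Hence
\begin{equation}\label{puis}
\rho\,\frac{d\theta_j}{d\rho}\to0\qquad\text{as }\rho\to0 .
\end{equation}

The map $q$ is constant on each curve. It sends each open sector between consecutive curves into one open arc between consecutive marked points. The counterclockwise increment of $\arg q$ across a sector is thus $2\pi/N$, $0$ or $-2\pi/N$. These increments add up to $2\pi(m-1)\ge0$, so either they all vanish or one of them is positive.

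\emph{Step 3: the trapping region.} If there are no curves, or all increments vanish, then $q$ stays within an angle $2\pi/N$ of a constant on the whole punctured disc. Choose $\alpha$ so that $|\phi|\le2\pi/N$ there, and let $W$ be the punctured disc. The claim follows from \eqref{polar}.

Otherwise, let $W$ be a sector $\theta_-(\rho)<\theta<\theta_+(\rho)$ with positive increment. Choose $\alpha$ so that $\phi=\pm\pi/N$ on the side $\theta_\pm$ and $|\phi|<\pi/N$ in $W$. On the side $\theta_\pm$, \eqref{polar} gives
\[
\pm\rho\,\big(\theta-\theta_\pm(\rho)\big)'\le-6\delta+(\|L\|+2\delta)\,\rho\Big|\frac{d\theta_\pm}{d\rho}\Big| .
\]
By \eqref{puis}, this is negative if the disc is small enough. A curve satisfying \eqref{incl} cannot leave $W$ through either side, and $\rho'\le-\delta$ along it.
\end{proof}

\emph{Proof of Theorem~\ref{th2}:}
Take $n_*$ from Lemma~\ref{lem2}, and assume $\epsilon<\min\{1,\epsilon_0\}$. Let $a=E\zeta$, so that $b=a_1h+a_2\,n\times h+a_3n$. Differentiating $v=u(x,d)$ along \eqref{err} gives
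\begin{equation}\label{ndot}
\dot n=\Pi_nw_0/r+\Pi_n\hat K\big(n-F(a_3)b\big),
\end{equation}
where $\hat K=-\partial u/\partial x_2$ and
\[
w_0=\frac{\partial u}{\partial d}\dot d+\frac{\partial u}{\partial x_1}x_2-\hat K(v-d).
\]
We choose a point $(x^*,d^*)$ at which $n=n_*$ and, for $\dot d=0$, $w_0=0$. In case (i), take $d^*=0$, $x_2^*=-K_1^{-1}K_2n_*$, and $x_1^*$ such that $-Kx^*=n_*$. In case (ii), take $x^*=0$ and $d^*=gn_*$. Let $\alpha,\delta,W$ be given by Lemma~\ref{lem2} for $K_*=\hat K(x^*,d^*)$.

Set $a^\eta=(\eta\alpha_1,\eta\alpha_2,\sqrt{1-\eta^2})$. At $(x,d,\dot d,a)=(x^*,d^*,0,a^\eta)$, the right-hand side of \eqref{ndot} equals
\[
-\eta\,\Pi_nK_*(\alpha_1h+\alpha_2\,n\times h)+O(\eta^2),
\]
uniformly over all orthonormal pairs $(n,h)$, regarded as free variables. Fix $\eta\in(0,\epsilon/4)$ so small that the remainder is at most $\eta\delta/2$. By continuity, there is $\delta_1>0$ such that $r$ is bounded away from zero and
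\begin{equation}\label{incl2}
\|\dot n+\eta\,\Pi_nK_*(\alpha_1h+\alpha_2\,n\times h)\|\le\eta\delta
\end{equation}
whenever each of $x,d,\dot d,a$ is within $2\delta_1$ of $x^*,d^*,0,a^\eta$. Define the nonempty open set
\[
\mathcal E=\{\|E-I\|+\|e\|<\epsilon,\;\|E\zeta-a^\eta\|<\delta_1\}.
\]
Suppose that $(E,e)$ starts in $\mathcal E$ and that
\begin{equation}\label{near}
\|x(0)-x^*\|<\delta_1,\quad \max_{t\in[0,1]}\big(\|d-d^*\|+\|\dot d\|\big)<\delta_1 .
\end{equation}
In the $2\delta_1$-neighborhood above, $\dot x$ is bounded, and $\|\dot a\|\le\bar e$ by Assumption~\ref{A1}. Hence there is $t_1\in(0,\epsilon)$, independent of the solution, such that \eqref{incl2} holds for $t<\min\{t_1,T_*\}$. Suppose in addition that
\begin{equation}\label{W1}
n(0)\in W_1=W\cap\{\|\Pi_{n_*}n\|<\eta\delta t_1\}.
\end{equation}
By Lemma~\ref{lem2} with parameter $\eta t$, the quantity $\|\Pi_{n_*}n\|$ decreases at rate at least $\eta\delta$. This forces $T_*<t_1$. Its limit is zero, since otherwise the solution would stay in a compact subset of the domain of the controller and could be continued. Thus \eqref{near} and \eqref{W1} imply \eqref{hit}. It remains to arrange these two conditions.

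(i) As $K$ is onto, there is a closed ball $\mathcal Y\subset\{\|y-x^*\|<\delta_1\}$ on which the direction of $-Ky$ lies in $W_1$. Dividing $x,d,v,f$ by $\Lambda>0$ preserves \eqref{err}, \eqref{lin} and the thrust law, and leaves $n$ and $a$ unchanged. The preceding argument therefore applies to $(x/\Lambda,d/\Lambda)$. If $x(0)\in\Lambda\mathcal Y$ and $\Lambda$ exceeds some $\Lambda_0$, then \eqref{near} and \eqref{W1} hold for the scaled variables. Take $\mathcal X=\bigcup_{\Lambda>\Lambda_0}\Lambda\operatorname{int}\mathcal Y$.

(ii) Choose $n_0\in W_1$ with $g\|n_0-n_*\|<\delta_1$. Choose a reference with $d=gn_0$ on $[0,1]$ and $p_r$ constant for $t\ge2$. Then \eqref{near} and \eqref{W1} hold for all $x(0)$ near zero. The times at which $d$ lies in the cone $\mathcal Z=[0,\infty)Z$ form a compact subset of $(1,2)$. Add $\chi(t)t^2y/2$ to $p_r$, where $\chi$ is smooth, supported in $(1,2)$, and equal to one near that subset. For every small $y\in\RR^3$ outside the null set $\mathcal Z-d([1,2])$, the modified $d$ avoids $\mathcal Z$. \hfill$\blacksquare$

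\begin{remark}
Consider a safeguard that is triggered at distance $\epsilon$ from the singular set. Under the hypotheses of Theorem~\ref{th1}(ii), it acts on initial conditions of measure of order $\epsilon^2$ in $\mathcal B_N$. Under those of Theorem~\ref{th2}, it acts on a fixed open set, however small the threshold. Implementations that drop the feedforward of $\omega_d$ or switch charts fall outside our hypotheses. There is also no conflict with designs whose saturation is matched to a restricted class of references.
\end{remark}

\subsection{Finite Escape of the Geometric Controller}
One might hope to continue solutions through $Z$ by redefining the controller there. For the controller of \cite{lee} this is impossible, because the state itself becomes unbounded. In this subsection, $(\rho,\theta)$ are the polar angle and the azimuth of $n$ about $h_0$.

\begin{theorem}\label{th3}
Consider \eqref{lin}, \eqref{proj}, \eqref{leelaw} with $K_1=k_pI$, $K_2=k_dI$, any positive gains and any inertia. For every reference there is an open set $\mathcal U$ of initial conditions on which $T_*<\infty$ and, as $t\to T_*$,
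\begin{equation}\label{blow}
|\theta(t)|\to\infty,\qquad \liminf\,(T_*-t)\|\omega(t)\|>0 .
\end{equation}
This set has the following properties.

(i) It contains states with $(E,e)$ arbitrarily close to $(I,0)$.

(ii) If $p_r$ is constant, it contains states of rest. Precisely, let $R(0)$ be any attitude whose thrust axis has polar angle $\eta\in(0,\pi/2)$ and azimuth $\theta_b$, and fix $\theta_0$ with
\begin{equation}\label{third}
0<|\sin(\theta_0-\theta_b)|<1/2 .
\end{equation}
Let $\dot p(0)=0$ and $\omega(0)=0$, and let $p(0)$ be the position at which $(r,\rho,\theta)=(r_0,\rho_0,\theta_0)$. This state is in $\mathcal U$ whenever $r_0$ is large enough and $\rho_0>0$ is small enough.
\end{theorem}
\begin{proof}
Let $\hat\rho,\hat\theta$ be the unit coordinate vectors at $n$. Rule \eqref{proj} gives $R_d=[-\hat\rho\;\;{-\hat\theta}\;\;n]$, whence
\begin{equation}\label{omd}
\omega_d=[\dot\theta\sin\rho\;\;\;{-\dot\rho}\;\;\;\dot\theta\cos\rho]^T .
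\end{equation}
With $a=E\zeta$, one has $f=ra_3$ and $\Pi_nb=-a_1\hat\rho-a_2\hat\theta$. So \eqref{vdot} yields
\begin{equation}\label{spiral}
\begin{aligned}
\dot\rho&=k_da_3a_1+\hat\rho^Tw/r,\\
\dot\theta\sin\rho&=k_da_3a_2+\hat\theta^Tw/r .
\end{aligned}
\end{equation}
Let $\mathcal O$ be the open set of triples $(t,x,E)$ such that
\[
v\neq0,\qquad k_da_3a_1<-\|w\|/r,\qquad k_d|a_3a_2|>\|w\|/r .
\]
Define $\mathcal U$ as the set of initial conditions for which $T_*<\infty$, $\rho\to0$, and $(t,x,E)$ tends to a point of $\mathcal O$. For such a solution, \eqref{spiral} shows that, near $T_*$, $\rho\le C(T_*-t)$, the sign of $\dot\theta$ is constant, and $|\dot\theta|\sin\rho\ge1/C$. Since $\|\omega\|\ge|\dot\theta|-\|e\|$ and $e$ is bounded, \eqref{blow} follows.

Fix a point of $\mathcal O$ and a bound on the energy of \eqref{leeerr}. Near this point, $(t,x,E)$ moves at bounded speed and $\dot\rho\le-1/C$, however small $\rho$ is. Hence every solution obeying the energy bound that comes close enough to the point, with $\rho$ small enough, has its initial condition in $\mathcal U$. Apply this to the limit point of a solution from $\mathcal U$. By continuous dependence up to a time slightly before $T_*$, the set $\mathcal U$ is open.

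(i) At $t=0$, choose $x_2$ so that $w=0$, and then $x_1$ so that $v=gh_0$. Take $e=0$ and any $E$ near $I$ with $a_1<0$ and $a_2\neq0$. This gives a point of $\mathcal O$. A small change of $x_1$ making $\rho$ positive gives a state in $\mathcal U$.

(ii) Let $r_0\to\infty$ and $\rho_0\to0$ in any manner. Put $\sigma=k_d\sin\eta\cos\eta$ and $\phi=\pi+\theta_b-\theta_0$. We use the time $t'=\sigma t/\rho_0$, restricted to a bounded interval. Since $x_2(0)=0$, $\|\dot x_2\|\le r+g$ and $|\dot r|\le k_p\|x_2\|+k_d(r+g)$, we have $r/r_0\to1$ and $\|w\|/r\to0$, uniformly while the solution exists.

At $t=0$, $a_3\to\cos\eta$ and $a_1+ia_2\to\ee^{i\phi}\sin\eta$. By \eqref{omd} and \eqref{spiral}, $\rho_0\omega_d(0)/\sigma\to\zeta\sin\phi$. Since $\omega(0)=0$, we have $e(0)=-E(0)^T\omega_d(0)$. By \eqref{leeerr}, the scaled error $\hat e=\rho_0e/\sigma$ satisfies $dE/dt'=E[\hat e]_\times$ and $d\hat e/dt'=O(\rho_0)$. Hence $E-\exp(-t'\sin\phi\,[\zeta]_\times)E(0)\to0$, and
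\begin{equation}\label{alim}
k_da_3(a_1+ia_2)\to\sigma\,\ee^{i(\phi-t'\sin\phi)}
\end{equation}
uniformly. Integrating the first equation of \eqref{spiral} gives
\begin{equation}\label{rholim}
\frac{\rho}{\rho_0}\to2-\frac{\sin(\phi-t'\sin\phi)}{\sin\phi},
\end{equation}
again uniformly while the solution exists. By \eqref{third}, the right-hand side has a first zero $t'_*$, and its derivative there is $-\sqrt{1-4\sin^2\phi}<0$. On the interval considered, the solution can end only through $\rho\to0$. So it does end in this way, at a scaled time tending to $t'_*$. At $t'_*$, the limit in \eqref{alim} is $\sigma(-\sqrt{1-4\sin^2\phi}+2i\sin\phi)$. As $\|w\|/r\to0$, the terminal point lies in $\mathcal O$ for large $r_0$ and small $\rho_0$.
\end{proof}

For horizontal $h_0$, part (ii) includes a vehicle released from rest, pitched by an arbitrarily small angle towards a distant setpoint ahead of it. Condition \eqref{third} holds for one third of all azimuths. Theorem~\ref{th3} does not contradict the conditional statements in \cite{lee}. It shows that their hypothesis on the heading fails on an open set.

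\subsection{A Heading Command with Memory}
We keep \eqref{lin} and \eqref{leelaw}, and replace the heading rule by
\begin{equation}\label{dyn}
\dot R_d=[\omega_v+\gamma n]_\times R_d,\qquad R_d(0)\zeta=n(0).
\end{equation}
This equation preserves $R_d\zeta=n$, so it adds a single angle to the state. For $\gamma=0$ it is the parallel transport of \cite{bishop}. Dynamic attitude commands are also used, for a different purpose, in \cite{invernizzi}.

Assume $\|d\|\ge d_m>0$, and let $R_r(t)$ be any smooth reference attitude with $R_r\zeta=n_r=d/\|d\|$. Write $\dot R_r=[\Omega_r]_\times R_r$. For $n\ne-n_r$, let $\psi$ be the angle about $n$ by which $R_d$ differs from the image of $R_r$ under the shortest rotation from $n_r$ to $n$. Appendix~\ref{appC} shows that
\begin{equation}\label{psidot}
\dot\psi=\gamma+\Gamma,\qquad \Gamma=\frac{(n+n_r)^T(\omega_v-\Omega_r)}{1+n^Tn_r}.
\end{equation}
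Let $\chi$ be a smooth function on $\RR^3$ that equals one near the origin and vanishes outside the ball of radius $d_m/2$. Set
\begin{equation}\label{gamma}
\gamma=-\chi(v-d)\,(\Gamma+k_\psi\sin\psi),\qquad k_\psi>0 .
\end{equation}
On the support of $\chi(v-d)$ one has $r\ge d_m/2$ and $n^Tn_r>0$, so $\gamma$ is smooth when extended by zero.

\begin{theorem}\label{th4}
Consider any linear position loop, any $k_R,k_\omega,k_\psi>0$, and any reference with $\|d\|\ge d_m>0$. Under \eqref{leelaw}, \eqref{dyn} and \eqref{gamma}, for almost every joint initial state of the vehicle and the controller, $T_*=\infty$ and $x$, $R_r^TR-I$, $e$ tend to zero exponentially.
\end{theorem}
\begin{proof}
Use the coordinates $(x_2,r,R_d,E,e)$, with $n=R_d\zeta$, $b=R_dE\zeta$, and $x_1$ recovered from \eqref{lin}. Up to a constant factor, the natural measure is the product measure weighted by $r^2$. By \eqref{vdot},
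\[
\dot r=n^Tw-ra_3n^TK_2b,\qquad \omega_v=\frac{n\times w}{r}-a_3\,n\times K_2b,
\]
where $a_3=\zeta^TE\zeta$ and $w$ depends only on $(t,x_2)$. The equation for $r$ contributes
\[
r^{-2}\partial_r(r^2\dot r)=2n^Tw/r-3a_3n^TK_2b
\]
to the divergence. The term $n\times w/r$ in \eqref{dyn} contributes $-2n^Tw/r$ (Appendix~\ref{appA}), so the singular parts cancel. All other contributions are bounded when $t$, $x$ and $e$ are bounded. Since $|f|\le r$, the variables $x$ and $e$ are bounded on bounded time intervals, uniformly over bounded sets of initial states. Thus a solution can end only if $\inf r=0$, and Lemma~\ref{lem1} gives $T_*=\infty$ almost everywhere.

Almost every solution of \eqref{leeerr} tends to $(I,0)$ exponentially (Appendix~\ref{appD}). Inequality \eqref{gron} also holds for $f=v^Tb$, so $x\to0$ exponentially. Hence $\chi(v-d)=1$ eventually, and from then on $\dot\psi=-k_\psi\sin\psi$. Therefore $\psi\to0$ exponentially, modulo $2\pi$, unless $\psi=\pi$ at some integer time. This exception has measure zero, because $\{\psi=\pi\}$ is a hypersurface and the flow maps are diffeomorphisms between open sets. Finally, $n-n_r$, $\psi$ and $E-I$ all decay exponentially, and so does $R_r^TR-I$.
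\end{proof}

\section{A Worked Example}\label{sec:4}
Capture by the singularity does not require extreme initial states. We check this by direct estimates, using the parameters of \cite[Sec.~VII]{lee} in SI units:
\[
k_p=16,\quad k_d=5.6,\quad k_R=8.81,\quad k_\omega=2.54,
\]
$J=\operatorname{diag}(0.0820,0.0845,0.1377)$, $p_r=0$ and $h_0=[1\;0\;0]^T$. Take $g=9.8$. Let $n_0$ be any direction at an angle $\rho_0\in(0,0.05)$ from $h_0$, and set
\[
x_1(0)=-0.588\,\zeta-0.6125\,n_0,\qquad x_2(0)=3.43\,\zeta .
\]
Then $v(0)=gn_0$ and $w(0)=0$. Let $e(0)=0$, and let $E(0)$ be the pitch rotation with $a=[-1\;0\;1]^T/\sqrt2$. The vehicle is less than $0.9$~m from the setpoint, climbs at $3.43$~m/s, has an attitude error of $45^\circ$, and rotates at $2.8$~rad/s.

Consider $t<\min\{0.04,T_*\}$. Since $\|e_R\|\le1$, system \eqref{leeerr} gives $\|e\|\le108\,t$ and $\|a-a(0)\|\le0.0864$. Therefore $k_da_3a_1\le-2.15$. As long as $r\le10.2$, we have $\|\dot w\|\le k_p(r+g)\le320$. The equation $\dot r=n^Tw-k_dra_3^2$ then gives $7.2<r<10.1$, so these bounds hold throughout. By \eqref{spiral},
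\[
\rho(t)\le\rho_0-2.15\,t+22.3\,t^2 .
\]
The right-hand side is negative at $t=0.04$, so the controller reaches its singularity within $0.04$~s. The estimates have room to spare, and the same happens from a neighborhood of each of these states.

\section{Conclusion}\label{sec:5}
With a linear position loop, the choice between $\Sp$ and $\SO$ affects whether closed-loop solutions exist at all. The thrust direction controllers of \cite{source,kooijman} are almost global without any assumption on the commanded force. Under Assumption~\ref{A1} and positive damping, no semialgebraic heading rule has this property, and the controller of \cite{lee} escapes in finite time from an open set. One state of memory repairs that controller for references away from free fall. We have not treated heading rules that are not semialgebraic, or that depend on more of the state than the thrust direction. The effect of sampling and actuator limits near the attracting singularity also remains to be studied.

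\appendix
\subsection{Two divergences on $\SO$}\label{appA}
Let $\iota_1,\iota_2,\iota_3$ be the standard basis, and let $D_j$ be differentiation along $\dot R=[\iota_j]_\times R$. These fields preserve Haar measure, so $\dot R=[\Omega(R)]_\times R$ has divergence $\sum_jD_j\Omega_j$. For $b=R\zeta$ one has $D_jb=\iota_j\times b$, and in particular $D_jb_j=0$. Let $q$ be independent of $R$. For $\Omega=\Pi_bq$, the divergence is
\[
-\textstyle\sum_jb_j(\iota_j\times b)^Tq=-(b\times b)^Tq=0 .
\]
For $\Omega=b\times q$, it is
\[
\textstyle\sum_j\iota_j^T\big((\iota_j\times b)\times q\big)=\sum_j(b_jq_j-b^Tq)=-2b^Tq .
\]
Theorem~\ref{th4} uses this identity with $(R_d,n,w/r)$ in place of $(R,b,q)$.

\subsection{The lower bound in \eqref{sharp}}\label{appB}
Since $K_1$ is invertible, there is $x^*$ at which $v=0$ and $w=w_*\neq0$ for $t=0$. Let $\mathcal G_t$ be the set of states at time $t$ with $v\ne0$, $\|x-x^*\|<\delta_1$, $s>0$ and $\|\tilde\omega\|<1$. By \eqref{err}, \eqref{bs} and \eqref{sdot}, the derivatives of $x$, $\tilde\omega$ and $s$ are bounded when $x$ and $\tilde\omega$ are bounded and $s\ge-1/2$. Choose $\delta_1$ small, and then $t_1$ small. A solution that lies in $\mathcal G_t$ for some $t\in[0,t_1]$ then satisfies
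\[
\|x-x^*\|<2\delta_1,\;\; s>-\tfrac12,\;\; \|\tilde\omega\|<2,\;\; w_*^T\dot v\ge\tfrac12\|w_*\|^2
\]
at all times in $[0,t_1]$ at which it exists. By the last inequality, it spends a time at most $C\epsilon$ in $\{r<\epsilon\}$ during this interval.

By Lemma~\ref{lem1} in reversed time, almost every state in $\mathcal G_t$ is reached by a solution starting at time zero. For large $N$, its initial condition lies in $\mathcal B_N$. Also, $\mu(\mathcal G_t\cap\{r<\epsilon\})\ge\epsilon^3/C$ for all $t\in[0,t_1]$ and small $\epsilon$, if $t_1$ is small enough. Let $\mu_\epsilon$ be the measure in \eqref{sharp}. Since the divergence is bounded, Liouville's formula and Tonelli's theorem give $C\epsilon\,\mu_\epsilon\ge t_1\epsilon^3/C$, as required.

\subsection{Derivation of \eqref{psidot}}\label{appC}
Let $(q_0,q_1,q_2,q_3)$ be a unit quaternion of $Q=R_r^TR_d$, so that $\psi=2\arg(q_0+iq_3)$. We have $\dot Q=[\Omega]_\times Q$ with $\Omega=R_r^T(\omega_v+\gamma n-\Omega_r)$. Thus
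\begin{align*}
2\dot q_0&=-\Omega_1q_1-\Omega_2q_2-\Omega_3q_3,\\
2\dot q_3&=\Omega_1q_2-\Omega_2q_1+\Omega_3q_0 .
\end{align*}
Moreover,
\[
Q\zeta+\zeta=2\,[\,q_1q_3+q_0q_2\;\;\;q_2q_3-q_0q_1\;\;\;q_0^2+q_3^2\,]^T .
\]
Substitution in $\dot\psi=2(q_0\dot q_3-q_3\dot q_0)/(q_0^2+q_3^2)$ gives $\dot\psi=\Omega^T(Q\zeta+\zeta)/(1+\zeta^TQ\zeta)$, which is \eqref{psidot}.

\subsection{Almost global convergence of \eqref{leeerr}}\label{appD}
We include this standard fact for completeness. The linearization at $(I,0)$ is Hurwitz. By LaSalle's principle, every solution tends either to $(I,0)$ or to the compact surface of equilibria $E=2yy^T-I$, $y\in\Sp$, $e=0$. At a point of this surface, the characteristic polynomial is
\[
\det(z^2J+zk_\omega I-k_Ryy^T)=-k_Rk_\omega^2z^2+O(z^3).
\]
It has a root of multiplicity exactly two at zero. It has a positive root, since its leading coefficient is positive, and no nonzero imaginary root, since $k_\omega>0$. The surface is thus normally hyperbolic with an unstable direction. By the stable manifold theorem \cite[Thm.~4.1]{hps}, the solutions that remain near it lie on a submanifold of positive codimension. Its basin is contained in countably many flow preimages of that submanifold, and so has measure zero.

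\end{document}
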